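\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{thmE}{Theorem E}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\mT}{\mathcal T}
\newcommand{\mK}{\mathcal K}
\newcommand{\mH}{\mathcal H}
\newcommand{\mN}{\mathcal N}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dds}{\frac{\mathrm{d}}{\mathrm{d}s}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Convergence of the Deep Linear Network to its Yang--Mills Limit}
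\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pfaff and Uhlenbeck found, by a formal calculation, a gauge theory on an interval as the infinite-depth limit of the Deep Linear Network. We prove that the network converges to this limit, and that its training dynamics converges as well. For both regularizing flows, coupled to any smooth loss bounded below, and for $H^1$ data of any size, the error in the rescaled weights at depth $N$ is $O(1/N)$. The bound is uniform for all time if there is no loss, or if the limiting flow tends to a nondegenerate minimum. This proves their conjecture on the linear geometric flow and disproves their conjecture that the group geometry flow has no viable limit. The group geometry flow converges even when there is no limiting connection: if the partial products of the weights sample a path of class $C^\alpha$, the error is $O(N^{-\alpha})$. These rates are optimal. The main tool is a maximum principle for the Gram matrices of the partial products, valid at every depth.
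\end{abstract}

\maketitle

\section{Introduction}

A Deep Linear Network (DLN) of depth $N$ writes a matrix as a product $Y=W_N\cdots W_1$ and trains the factors to minimize a loss $f(Y)$. The factorizations of an invertible $Y$ form one orbit of a gauge group. Lindsey and Menon \cite{LM} studied two regularizing flows along this orbit, both of which drive the moment map $\Omega_p=W_{p+1}^*W_{p+1}-W_pW_p^*$ to zero.

Pfaff and Uhlenbeck \cite{PU} asked what remains of this picture as $N\to\infty$. Substituting $W_p=I+\frac1Na(\frac pN)$, they arrived at a dimensional reduction of Yang--Mills theory. Their main theorem presents the limiting objects as plausible limits, without a convergence statement. On the dynamics they make two conjectures. The flow they call the \emph{linear geometric flow} should converge to an ODE in a space of connections \cite[Conjecture 4.12]{PU}. The \emph{group geometry flow} formally tends to the Yang--Mills heat equation, but because of the boundary conditions it should have no viable limit \cite[Conjecture 4.5]{PU}. We show that both flows converge, also when coupled to the loss, and we find the optimal rates.

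The closest earlier convergence theorem we know is due to Sander, Ablin and Peyr\'e \cite{SAP}. They treat the gradient flow of a quadratic loss, with no regularizing flow. They obtain the rate $1/N$ uniformly in depth and time, when the initial loss is small and the initial connection is small and Lipschitz. Marion, Wu, Sander and Biau \cite{MWSB} treat the loss flow of nonlinear residual networks. Other aspects of the infinitely deep linear network appear in \cite{CMV,MPG}. In these works the limiting dynamics is an ODE. The group geometry flow is different, because its vector field has Lipschitz constant of order $N^2$ and its limit is parabolic. Other discretizations of harmonic maps and their heat flow are analyzed in \cite{BKW,GLM}; here the discretization is dictated by the network.

We now go through the sections and state the results. For a network, put $X^N_p=W_p\cdots W_1$ and $\omega^N=N^2\Omega$, and let $a^N$ be the step function equal to $N(W_p-I)$ on $(\frac{p-1}N,\frac pN]$. For a connection $a\colon[0,1]\to\gl(n,\CC)$, with Hermitian part $h$ and skew-Hermitian part $u$, put
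\[
X'=aX,\quad X(0)=I,\quad Y=X(1),\qquad \omega=(a+a^*)'-[a,a^*],\qquad D\tau=\tau'-[a,\tau].
\]
Let $\Pi$ be the $L^2$ projection onto $\{D\tau:\tau\in H^1,\ \tau(0)=\tau(1)=0\}$. Section \ref{s2} turns the main theorem of \cite{PU} into a convergence theorem, with one derivative less than is used there. This part is elementary.

\begin{thmA}[Theorem \ref{statics}]
If $a^N\to a$ in $L^2$, then the partial products, the gauge action, the projections onto the orbits and the moment maps $\omega^N$ converge to their continuum counterparts. After subtraction of a term which is constant on each orbit, $N\sum_p|W_p|^2$ converges to $2\|h\|_{L^2}^2$.
\end{thmA}

Throughout, $f\colon GL(n,\CC)\to\RR$ is smooth and bounded below, and $\Gamma$ is the $L^2$ gradient of $a\mapsto f(Y)$. The two limiting training flows are
\begin{align}
\dot a&=-\Gamma+\tfrac12D\omega,\qquad \omega(0)=\omega(1)=0\ \text{ for } s>0,\tag{G}\label{G}\\
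\dot a&=-\Gamma-2\Pi(a+a^*).\tag{L}\label{L}
\end{align}
The dot is the derivative in the training time $s$. The corresponding flows at depth $N$ are \eqref{GN} and \eqref{LN} of Definition \ref{flows}. For $f=0$ they are the group geometry flow and the linear geometric flow.

Call a solution of \eqref{G} or \eqref{L} \emph{stable} if $f=0$, or if $Y(s)$ converges in $GL(n,\CC)$ to a critical point of $f$ with positive definite Hessian. Call a time $T$ \emph{admissible} if $T<\infty$, or if $T=\infty$ and the solution is stable.

Section \ref{s3} solves \eqref{G}. We write it as an equation for $X$, so that it makes sense when $X$ has no derivative.

\begin{thmB}[Theorem \ref{wellposed}]
For every H\"older continuous initial path $X^\ini$, the flow \eqref{G} has a unique solution for all $s\ge0$. The norm $\|\omega\|_{L^2}$ decays at least as fast as $e^{-\pi^2s}$, and a stable solution converges to a zero of the moment map.
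\end{thmB}

For $f=0$ the Gram matrix $X^*X$ follows the harmonic map heat flow into $GL(n,\CC)/U(n)$ with fixed endpoints. For smooth data this case of Theorem B is essentially due to Hamilton \cite{Ha}, and the idea of posing a Dirichlet problem for the Hermitian metric in Yang--Mills theory is Donaldson's \cite{D92}. Our main results are the next two, proved in Sections \ref{s4} and \ref{s5}.

\begin{thmC}[Theorem \ref{rough} abbreviated]
Let $X^\ini$ be H\"older of exponent $\alpha\in(0,1]$, and start \eqref{GN} from $X^N_p=X^\ini(p/N)$. For admissible $T$ and large $N$,
\[
\sup_{s<T}\max_p\big|X^N_p(s)-X(p/N,s)\big|\le CN^{-\alpha}.
\]
\end{thmC}

\begin{thmD}[Theorems \ref{weights} and \ref{linear}]
Let $a^\ini\in H^1$, and start \eqref{GN} or \eqref{LN} from $W_p=I+\frac1Na^\ini(\frac pN)$. The solution $a(s)$ of \eqref{G}, respectively \eqref{L}, remains in $H^1$. For admissible $T$ and large $N$,
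\[
\sup_{s<T}\|a^N(s)-a(s)\|_{L^2}\le C/N.
\]
\end{thmD}

For $f=0$, and if no rate is wanted, convergence at $s=0$ already implies convergence uniformly in $s\ge0$. This holds in $L^2$ for the connections under \eqref{LN} (Theorem \ref{linear}), and in $C^0$ for the Gram matrices under \eqref{GN} (Corollary \ref{continuous}). Section \ref{s6} shows where the results stop.

\begin{thmE}[Propositions \ref{sharp}--\ref{unstable}]
The rates in Theorems C and D are optimal, and for $T=\infty$ stability cannot be omitted. There are networks whose partial products tend uniformly to $I$, and for which \eqref{GN} converges to the stationary solution $X=I$ while \eqref{LN} does not.
\end{thmE}

We end with two comments on the finite theory. The word ``viable'' is not defined in \cite{PU}. The objection raised there is that the heat equation forces $\omega$ to vanish at the endpoints. It does so for $s>0$, but this places no restriction on the initial connection, and it is the condition that the finite network selects through $\Omega_0=\Omega_N=0$. With $f=0$, the limit flow is defined on the whole configuration space of \cite{PU}, fixes $Y$, and converges to $\{\omega=0\}$. In this sense their Conjecture 4.5 is false.

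Second, on rough networks the group geometry flow is the better behaved of the two. For example, if $X^\ini$ is a Brownian motion on $GL(n,\CC)$, the sampled weights are independent and at distance of order $N^{-1/2}$ from $I$. Theorem C then applies almost surely with every $\alpha<\frac12$.

\section{The finite network and its limiting geometry}\label{s2}

We write $\langle A,B\rangle=\operatorname{Re}\Tr AB^*$, with norm $|A|$, and $A^{-*}=(A^*)^{-1}$. For functions of $x\in[0,1]$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. Put $\delta=1/N$, $x_p=p\delta$ and $I_p=(x_{p-1},x_p]$. A sequence $v_p$ is identified with the step function equal to $v_p$ on $I_p$, and $\partial v_p=N(v_p-v_{p-1})$. Constants $C,c>0$ never depend on $N$ or $s$. We often drop the superscript $N$ from quantities with a layer index.

\begin{df}
A \emph{network} is a point $W\in GL(n,\CC)^N$. Its connection is $a_p=N(W_p-I)$, its partial products are $X_p=W_p\cdots W_1$ with $X_0=I$, and $Y^N=X_N$. Its moment map is $\omega^N_p=N^2\Omega_p$ for $0<p<N$, with $\omega^N_0=\omega^N_N=0$.
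\end{df}

We first collect the algebra, which is in \cite{LM,PU} up to notation. The tangent vectors to the gauge orbits are
\begin{equation}\label{D}
D\tau=X(X^{-1}\tau X)'X^{-1},\qquad
(D_N\tau)_p=N(\tau_pW_p-W_p\tau_{p-1})=X_p\,\partial(X^{-1}\tau X)_p\,X_{p-1}^{-1},
\end{equation}
where $\tau$ vanishes at both ends. The adjoint operators are
\[
D^*v=-v'-[a^*,v],\qquad (D_N^*v)_p=N(v_pW_p^*-W_{p+1}^*v_{p+1})\quad(0<p<N).
\]
Their kernels are the normal spaces to the orbits. By \eqref{D} these are the images of the maps $J,J_N\colon\gl(n,\CC)\to L^2$ given by
\[
JZ=X^{-*}ZX^*,\qquad (J_NZ)_p=X_p^{-*}ZX_{p-1}^*.
\]
Thus $\Pi=1-J(J^*J)^{-1}J^*$, and the same formula with $J_N$ gives the tangential projection $\Pi_N$ on step functions. The moment maps satisfy
\begin{equation}\label{moment}
\omega=-D^*(a+a^*),\qquad \omega^N=-D_N^*(NW),\qquad \dot\omega=-D^*\dot a-(D^*\dot a)^*,
\end{equation}
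where the last identity holds for any variation, also at finite depth. For $a\in L^2$ these are identities of distributions. We will also use the primitives
\[
m=a+a^*+\int_0^x[a^*,a],\qquad m^N_p=a_p+a_p^*+\delta a_p^*a_p+\delta\sum_{q<p}[a_q^*,a_q],
\]
which satisfy $m'=\omega$ and $N(m^N_{p+1}-m^N_p)=\omega^N_p$.

\begin{lem}\label{step}
On the ball $\|a\|\le\Lambda$, the maps $a\mapsto X^{\pm1}\in L^\infty$, $a\mapsto m\in L^2$, $a\mapsto J$ and $a\mapsto\Pi$ are bounded and Lipschitz. Let $a$ be a step function in this ball and $N\ge4\Lambda^2$, and form both the discrete and the continuum objects from $a$. Then the $X_p^{\pm1}$ are bounded, and
\begin{gather*}
|X(x)-X_p|+|X(x)-X_{p-1}|\le C\delta(1+|a_p|)\quad\text{for }x\in I_p,\\
\|J_N-J\|\le C\delta,\qquad \|\Pi_Nv-\Pi v\|\le C\delta\|v\|,\qquad \|m^N-m\|\le C\delta\|a\|_\infty
\end{gather*}
for all step functions $v$.
\end{lem}

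\begin{proof}
The first assertion follows from Gronwall's inequality and the formulas above, since $J$ is bounded below when $X^{\pm1}$ is bounded. For the second, $\delta|a_p|\le\Lambda\sqrt\delta\le\frac12$ and $\sum\delta|a_p|\le\Lambda$. So all products of consecutive weights are bounded, as are their inverses. Since $\sum_p|e^{\delta a_p}-W_p|\le C\delta^2\sum_p|a_p|^2\le C\delta$, telescoping gives $|X(x_p)-X_p|\le C\delta$. On $I_p$ the function $X$ varies by at most $C\delta|a_p|$. This proves the first estimate, which implies the next two. Finally $|m^N-m|\le3\delta|a_p|^2$ on $I_p$.
\end{proof}

\begin{thm}\label{statics}
Suppose that the connections $a^N$ of a sequence of networks converge to $a$ in $L^2$. Then:
\begin{itemize}
\item[(a)] $\max_p|X^N_p-X(x_p)|\le C(\|a^N-a\|+\delta)$.
\item[(b)] If $g\in H^1([0,1],GL(n,\CC))$ and $g(0)=g(1)=I$, the connections of the networks $g(x_p)W_pg(x_{p-1})^{-1}$ converge in $L^2$ to $(g'+ga)g^{-1}$.
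\item[(c)] If step functions $v^N$ converge to $v$ in $L^2$, then $\Pi_Nv^N\to\Pi v$ in $L^2$.
\item[(d)] $\omega^N\to\omega$ in $H^{-1}$.
\item[(e)] $N\big(\sum_p|W_p|^2-Nn-\log|\det Y^N|^2\big)\to2\|h\|^2$.
\end{itemize}
\end{thm}

\begin{proof}
Parts (a) and (c) follow from Lemma \ref{step} and its proof. In (b) the new connection is $(\partial g_p+g(x_p)a_p)g(x_{p-1})^{-1}$, and $\partial g_p$ is the mean of $g'$ over $I_p$.

For (d), note that $\delta\|a^N\|_\infty\le\sqrt\delta\,\|a^N\|\to0$, so $m^N\to m$ in $L^2$. The piecewise linear function with values $m_1^N,\dots,m^N_N,m_N^N$ at $x_0,\dots,x_N$ has the same limit, and its derivative is $\omega^N$.

For (e), put $Z_p=W_p^*W_p-I$. Then $\max|Z_p|\to0$ and $NZ\to2h$ in $L^2$. The expression in (e) equals $N\sum_p\Tr(Z_p-\log(I+Z_p))=(\frac12+o(1))\|NZ\|^2$.
\end{proof}

We turn to the flows. Any variation satisfies
\begin{equation}\label{variation}
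(X^{-1}\dot X)'=X^{-1}\dot aX,\qquad \partial(X^{-1}\dot X)_p=X_p^{-1}\dot a_pX_{p-1}.
\end{equation}
Hence $\dot Y=YJ^*\dot a$, and the gradient of the loss is $\Gamma=JQ$ with $Q=Y^*\nabla f(Y)$. At depth $N$ it is $\Gamma^N=J_NQ^N$ with $Q^N=(Y^N)^*\nabla f(Y^N)$.

\begin{df}\label{flows}
The training flows at depth $N$ are
\begin{align}
\dot a^N&=-\Gamma^N+\tfrac12D_N\omega^N,\tag{G$_N$}\label{GN}\\
\dot a^N&=-\Gamma^N-2\Pi_N(NW).\tag{L$_N$}\label{LN}
\end{align}
\end{df}

For $f=0$ the first is $\dot W_p=\frac12N^2(\Omega_pW_p-W_p\Omega_{p-1})$, which is \cite[Definition 4.2]{PU} with time rescaled by $N^2/4$. The second is $\dot W=-2\Pi_NW$, which is \cite[Definition 4.6]{PU}. Its conjectured limit is $\dot a=2(v-a)$, with $v-a$ tangent and $v+a^*$ normal to the orbit, and this is \eqref{L}. A positive weight in front of the regularizing terms can be removed by rescaling $f$ and $s$.

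The regularizing terms are tangent to the orbits. So along \eqref{G} and \eqref{L},
\begin{equation}\label{Y}
\dot Y=-\mK\nabla f(Y),\quad\text{where }\mK Z=YJ^*J(Y^*Z),\qquad \dds f(Y)=-\|\Gamma\|^2.
\end{equation}
The same holds at depth $N$, with an operator $\mK_N$. When comparing a finite flow with its limit we write
\[
\mu=|\nabla f(Y)|,\qquad \gamma=|\nabla f(Y^N)-\nabla f(Y)|,\qquad y=|Y^N-Y|.
\]
If $Y(s)$ tends to a critical point with Hessian $\mH>0$, we take for $y$ the equivalent norm $\langle\mH z,z\rangle^{1/2}$ of $z=Y^N-Y$.

\begin{lem}\label{minimum}
Consider a solution of \eqref{G} or \eqref{L} for which $X^{\pm1}$ is bounded and $Y(s)$ tends to a critical point $Y_\infty$ with Hessian $\mH>0$. Then $\mu$ decays exponentially. Given $\Lambda$, there are $s_1,\eta_0>0$ such that every solution of \eqref{GN} or \eqref{LN} satisfies
\[
\dot y\le-cy+C\mu\,|\mK_N-\mK|
\]
at almost every $s\ge s_1$ at which $y\le\eta_0$ and $\max_p|X_p^{\pm1}|\le\Lambda$.
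\end{lem}

\begin{proof}
The symmetric operators $\mK$ and $\mK_N$ lie between $c$ and $C$. Near $Y_\infty$ the quantity $f(Y)-f(Y_\infty)$ is comparable to $\mu^2$, so \eqref{Y} gives the decay. Next,
\[
\dot z=-\mK_N\big(\nabla f(Y^N)-\nabla f(Y)\big)-(\mK_N-\mK)\nabla f(Y).
\]
For $s_1$ large and $\eta_0$ small, $\nabla f(Y^N)-\nabla f(Y)$ differs from $\mH z$ by an arbitrarily small multiple of $|z|$. Now pair the equation with $\mH z$.
\end{proof}

\section{The Yang--Mills flow on the interval}\label{s3}

We remove the unitary gauge freedom by passing to the Gram matrices $P=X^*X$ and $P_p=X_p^*X_p$. At finite depth, $X_p^*W_{p+1}^*W_{p+1}X_p=P_{p+1}$ and $X_p^*W_pW_p^*X_p=P_pP_{p-1}^{-1}P_p$. Therefore, for $0<p<N$,
\begin{equation}\label{TN}
X_p^*\omega_p^NX_p=\mT_N(P)_p:=N^2\big(P_{p+1}-P_pP_{p-1}^{-1}P_p\big)=\Delta P_p-(\partial P_p)P_{p-1}^{-1}(\partial P_p),
\end{equation}
where $\Delta P_p=N^2(P_{p+1}-2P_p+P_{p-1})$. We set $\mT_N(P)_0=\mT_N(P)_N=0$. In the continuum, differentiating $X^*X$ twice gives
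\begin{equation}\label{T}
2X^*hX=P',\qquad X^*\omega X=\mT(P):=P''-P'P^{-1}P'.
\end{equation}
Define
\[
B(x)=\int_0^xP^{-1}QP,\qquad B^N_p=\delta\sum_{q=1}^pP_q^{-1}Q^NP_{q-1}.
\]
By \eqref{D} and \eqref{variation}, each of \eqref{G} and \eqref{GN} is equivalent to
\begin{equation}\label{X}
\dot X=XM,\qquad M=\tfrac12P^{-1}\mT-B.
\end{equation}
This implies a closed system for the pair $(P,Y)$, with $P(0)=I$ and $P(1)=Y^*Y$:
\begin{equation}\label{P}
\dot P=\mT+F,\qquad \dot Y=-YB(1),\qquad\text{where }F=-B^*P-PB.
\end{equation}

\begin{df}
A \emph{path} is a continuous map $X\colon[0,1]\to GL(n,\CC)$ with $X(0)=I$. A \emph{solution} of \eqref{G} is a family of paths, continuous in $(x,s)$ for $s\ge0$, such that for $s>0$ the functions $\dot X,P',P''$ are continuous, \eqref{X} holds, and $\mT(P)$ vanishes at $x=0,1$.
\end{df}

For such a solution we define $h$ and $\omega$ by \eqref{T}, and $D\omega=X(P^{-1}\mT)'X^{-1}$ in accordance with \eqref{D}. The pointwise norms of $h,\omega,D\omega$ and $\Gamma$ depend only on $(P,Y)$.

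The expression $P_{p+1}-P_pP_{p-1}^{-1}P_p$ is homogeneous of degree one and increasing in both neighbors of $P_p$. This is the source of our estimates. The principle that order-preserving homogeneous systems are nonexpansive goes back to Crandall and Tartar \cite{CT}; see Gaubert and Qu \cite{GQ} for Riccati flows. The appropriate distance between positive definite matrices is Thompson's metric
\[
d(P,K)=\max_{|\xi|=1}\Big|\log\frac{\xi^*P\xi}{\xi^*K\xi}\Big|,
\]
which is comparable to $|P-K|$ on compact sets.

\begin{lem}[Maximum principle]\label{max}
Let $P_p(s),K_p(s)$, $0\le p\le N$, be positive definite and $C^1$ in $s$, with $\dot P=\mT_N(P)+F$ and $\dot K=\mT_N(K)+\tilde F$. Then for almost every $s$,
\[
\dds\max_pd(P_p,K_p)\le\max_{p,\ |\xi|=1}\Big|\frac{\xi^*F_p\xi}{\xi^*P_p\xi}-\frac{\xi^*\tilde F_p\xi}{\xi^*K_p\xi}\Big|.
\]
\end{lem}

\begin{proof}
The maximum on the left is locally Lipschitz in $s$. Fix a time at which it is differentiable, and call its value $\log\lambda$. After exchanging $P$ and $K$ if necessary, there are $p$ and $\xi$ with $\xi^*P_p\xi=\lambda\xi^*K_p\xi$. The derivative of the maximum equals that of $\log(\xi^*P_p\xi/\xi^*K_p\xi)$. So it suffices to show that $\xi^*\mT_N(P)_p\xi\le\lambda\xi^*\mT_N(K)_p\xi$, and we may assume $0<p<N$.

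We have $P_q\le\lambda K_q$ for all $q$. Equality at $(p,\xi)$ forces $P_p\xi=\lambda K_p\xi$. Call this vector $v$. Since $P_{p-1}^{-1}\ge\lambda^{-1}K_{p-1}^{-1}$,
\[
\xi^*P_{p+1}\xi-v^*P_{p-1}^{-1}v\le\lambda\xi^*K_{p+1}\xi-\lambda^{-1}v^*K_{p-1}^{-1}v=\lambda\xi^*\big(K_{p+1}-K_pK_{p-1}^{-1}K_p\big)\xi.\qedhere
\]
\end{proof}

Next we need smoothing estimates which are uniform in the depth. We include the continuum as the case $N=\infty$, where $\partial$ and $\Delta$ are the first and second derivatives in $x$. Let $[\,\cdot\,]_\alpha$ be the H\"older seminorm on the grid or on the interval. The time derivatives are obtained by Angenent's device of rescaling time with a parameter \cite{An}.

\begin{lem}\label{local}
Let $0<\alpha\le1$ and $2\le N\le\infty$. Let $(P^\ini,Y^\ini)$ be initial data for \eqref{P} with $\|(P^\ini)^{\pm1}\|_\infty\le\Lambda$ and $[P^\ini]_\alpha\le\Lambda$. There are $T_0\le1$ and $C$, depending only on $\alpha,\Lambda,n,f$, and a solution on $[0,T_0]$ with $\|P^{\pm1}\|_\infty\le C$ and
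\[
\|P-P^\ini\|_\infty+s^{1/2}\|\partial P\|_\infty+s\|\mT\|_\infty\le Cs^{\alpha/2}.
\]
If $N=\infty$ and $s>0$, then $\mT$ vanishes at $x=0,1$, the functions $\mT,\mT',\mT''$ are continuous, and
\[
s^{3/2}\|\mT'\|_\infty+s^2\|\mT''\|_\infty\le Cs^{\alpha/2}.
\]
\end{lem}

\begin{proof}
\emph{The linear flow.} Let $S_s=e^{s\Delta}$ with zero boundary values. After odd $2$-periodic extension, $S_s$ is convolution with a Gaussian, or with the Bessel kernel $k(j)=e^{-2t}\mathrm I_j(2t)$, $t=N^2s$. This probability kernel is even and decreasing in $|j|$, and $k(0)\le Ct^{-1/2}$. So $\partial S_s$ has norm at most $2Nk(0)\le Cs^{-1/2}$ on bounded functions, as in the Gaussian case. It follows that, uniformly in $N$,
\begin{equation}\label{heat}
\|\partial^jS_sZ\|_\infty\le C_js^{-j/2}\|Z\|_\infty\quad(j\ge0),\qquad
\|\partial^jS_sZ\|_\infty\le C_js^{(\alpha-j)/2}[Z]_\alpha\quad(j\ge1),
\end{equation}
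where in the second estimate $Z$ vanishes at both ends. The first estimate uses the semigroup property. For the second, mollify the extension of $Z$ (linearly interpolated if $N<\infty$) at scale $\sqrt s$. This gives $Z=Z_1+Z_2$ with $\|Z_1\|_\infty+\sqrt s\,\|\partial Z_2\|_\infty\le Cs^{\alpha/2}[Z]_\alpha$, and we apply the first estimate to $Z_1$ and $\partial Z_2$. Integrating the case $j=2$ also gives $\|S_sZ-Z\|_\infty\le Cs^{\alpha/2}[Z]_\alpha$.

\emph{A fixed point.} Put $\ell(Y)=(1-x)I+xY^*Y$ and $Z^\ini=P^\ini-\ell(Y^\ini)$. For $\lambda\in(\frac12,2)$ we solve \eqref{P}, with both right sides multiplied by $\lambda$, in the form
\[
Y=Y^\ini+z,\qquad P=\ell(Y)+S_{\lambda s}Z^\ini+R.
\]
The equations become $(R,z)=\Psi(R,z,\lambda)$, where
\begin{gather*}
\Psi=\Big(\lambda\int_0^sS_{\lambda(s-t)}\mN(t)\dd t,\ -\lambda\int_0^sYB(1)\dd t\Big),\\
\mN=-(\partial P)P_-^{-1}(\partial P)+F-xF(1).
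\end{gather*}
Here $P_-$ means $P_{p-1}$, or $P$ if $N=\infty$. We use the Banach space of pairs with $R$ Hermitian and zero at both ends, with $R,\partial R,z$ continuous for $0<s\le T_1\le1$, and with finite norm
\[
\sup_{0<s\le T_1}s^{-\alpha/2}\big(\|R\|_\infty+s^{1/2}\|\partial R\|_\infty+|z|\big).
\]

On the unit ball, $\|P-P^\ini\|_\infty+|z|\le CT_1^{\alpha/2}$, so $P^{\pm1}$ and $Y^{\pm1}$ are bounded for small $T_1$. Since $\partial_\lambda^jS_{\lambda s}=(s\Delta)^jS_{\lambda s}$, the estimates \eqref{heat} show that $P$ and its derivatives of order at most three in $(R,z,\lambda)$ are bounded by $C$, and that $\partial$ of each is bounded by $Cs^{(\alpha-1)/2}$. So $\mN$ and its derivatives of order at most three are bounded by $Cs^{\alpha-1}$. We have
\[
\int_0^st^{\alpha-1}\dd t+s^{1/2}\int_0^s(s-t)^{-1/2}t^{\alpha-1}\dd t=Cs^\alpha.
\]
Using \eqref{heat} again, $\Psi$ and its derivatives of order at most three have norm at most $CT_1^{\alpha/2}$. Choose $T_1$ to make this at most $\frac12$. Then $\Psi$ has a unique fixed point in the unit ball, of norm at most $\frac12$. By the implicit function theorem it is $C^2$ in $\lambda$, with bounded derivatives.

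\emph{Higher derivatives.} Let $(R,z)$ be the fixed point for $\lambda=1$. On $(0,T_0]$, with $T_0=T_1/2$, the pair $(R(\lambda s),z(\lambda s))$ lies in the unit ball and solves the equation with parameter $\lambda$. By uniqueness on this shorter interval, it is the restriction of the fixed point for $\lambda$. Differentiating at $\lambda=1$ gives
\[
s^j\big(\|\partial_s^jP\|_\infty+s^{1/2}\|\partial\,\partial_s^jP\|_\infty+|\partial_s^jY|\big)\le Cs^{\alpha/2},\qquad j=1,2.
\]
The fixed point solves \eqref{P}, at first in the sense of distributions if $N=\infty$. So $\mT=\dot P-F$ is continuous and satisfies the stated bound.

Let $N=\infty$. Then $\mT$ vanishes at the ends, because $\dot P=F$ there. Also $P''=\mT+P'P^{-1}P'$ is continuous and $O(s^{\alpha/2-1})$. From the formula for $F$, the functions $F'$, $F''$ and $\dot F$ are continuous and $O(s^{\alpha/2-1})$. The remaining assertions follow from
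\[
\mT'=\dot P'-F',\qquad \mT''=\ddot P+\partial_s\big(P'P^{-1}P'-F\big)-F''.\qedhere
\]
\end{proof}

\begin{lem}\label{apriori}
If the Gram matrix of a path is in $W^{2,1}$, then $\|X^{\pm1}\|_\infty$ is bounded in terms of $n$, $|Y^{\pm1}|$ and $\|\omega\|_{L^1}$.
\end{lem}

\begin{proof}
By \eqref{T} and the Cauchy--Schwarz inequality, $(\log\xi^*P\xi)''\ge-|\omega|$ for every $\xi\ne0$. This bounds $P$ from above in terms of its end values. Since $(\log\det P)''=\Tr\omega$, the determinant is bounded from below.
\end{proof}

\begin{thm}\label{wellposed}
For every H\"older continuous path $X^\ini$, the flow \eqref{G} has a unique solution starting at $X^\ini$, and it exists for all $s\ge0$. It has the following properties.
\begin{itemize}
\item[(a)] For $s>0$ we have $\|D\omega\|\ge\max(\pi\|\omega\|,\|\omega\|_\infty)$ and
\[
\dds\|\omega\|^2=-2\|D\omega\|^2,\qquad \dds\|h\|^2=-\tfrac12\|\omega\|^2-2\langle h,\Gamma\rangle.
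\]
In particular $\int_k^{k+1}\|D\omega\|\dd s\le\|\omega(\cdot,k)\|\le Ce^{-\pi^2k}$ for $k\ge1$.
\item[(b)] If $T$ is admissible and $s_0>0$, then $P^{\pm1},P',\mT,\mT',\mT''$ are bounded for $s_0\le s<T$, and $\int_0^T\mu\dd s<\infty$.
\item[(c)] A stable solution converges uniformly, at an exponential rate, to a path with Gram matrix $(Y_\infty^*Y_\infty)^x$, where $Y_\infty=\lim Y(s)$.
\end{itemize}
\end{thm}

\begin{proof}
Lemma \ref{local} gives $(P,Y)$ for a short time, with $\|M\|_\infty\le Cs^{\alpha/2-1}$. This is integrable, so we can solve $\dot X=XM$ from $X^\ini$. Both $X^*X$ and $P$ solve $\dot Z=M^*Z+ZM$, so they agree. In the same way $X(0)=I$ and $X(1)=Y$.

For uniqueness, take two solutions on a compact time interval. Their Gram matrices, restricted to the grid, satisfy $\dot P=\mT_N(P)+F+o(1)$ as $N\to\infty$, uniformly for $s\ge s_0>0$. Integrate Lemma \ref{max} from $s_0$, let $N\to\infty$, and then let $s_0\to0$. Together with the equation for $Y$, this shows that $E=\max_xd(P,\tilde P)+|Y-\tilde Y|$ satisfies $E(s)\le C\int_0^sE$. So $E=0$, and \eqref{X} gives $X=\tilde X$.

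To prove (a), multiply $X$ on the left by a unitary path independent of $s$, chosen so that $X=P^{1/2}$ at one positive time. This does not affect $\dot X=XM$ or the quantities in (a), provided $Q$ is kept unchanged. Since $M$ is $C^2$ in $x$, so is $X$ for all $s>0$, and $a=X'X^{-1}$ solves $\dot a=-\Gamma+\frac12D\omega$ classically. The two identities now follow from \eqref{moment}, $D^*\Gamma=0$ and integration by parts, as $\omega$ vanishes at the ends. The Hermitian part of $D\omega$ is $\omega'-[u,\omega]$, and $[u,\omega]$ is pointwise orthogonal to $\omega$. Hence $|D\omega|\ge\big||\omega|'\big|$, which gives the lower bounds on $\|D\omega\|$.

By (a), $\|h(s)\|\le\|h(s_0)\|+\int_{s_0}^s\|\Gamma\|$. By \eqref{Y}, $\int\|\Gamma\|^2\dd s\le f(Y^\ini)-\inf f$. So $\|h\|$ is bounded on bounded intervals $[s_0,T)$. Since $|(\log\xi^*P\xi)'|\le2|h|$, a bound on $\|h\|$ bounds $P^{\pm1}$, $\|P'\|$ and therefore $[P]_{1/2}$. We can thus restart Lemma \ref{local} with $\alpha=\frac12$ at any time in $[s_0,T)$, with uniform constants. This proves global existence, and (b) for $T<\infty$.

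For a stable solution $\|\Gamma\|$ decays exponentially. This is trivial if $f=0$, and otherwise follows from (a) and Lemmas \ref{apriori} and \ref{minimum}. So $\|h\|$ is bounded on $[s_0,\infty)$, and (b) follows as before. Finally $\|M\|_\infty\le C(\|D\omega\|+\mu)$, so $X$ converges exponentially. By (a) and (b) the limit satisfies $(P^{-1}P')'=0$, so $P(x)=\exp(xP'(0))$. This is (c).
\end{proof}

\begin{rmk}
Stability does not require the connection to be small. Let $f=\frac12|Y-Y_*|^2$, and suppose that $|Y^\ini-Y_*|$ is less than the least singular value of $Y_*$. This is the margin condition of \cite{ACGH}. Then $Y$ stays in a compact subset of $GL(n,\CC)$. Lemma \ref{apriori} bounds $X^{\pm1}$, so \eqref{Y} gives $\dds f\le-cf$, and the solution is stable.
\end{rmk}

\section{The limit of the group geometry flow}\label{s4}

A path $X$ defines the \emph{sampled network} $\tilde W_p=X(x_p)X(x_{p-1})^{-1}$. Let $\tilde a$ and $\tilde\omega$ be its connection and moment map. For a solution of \eqref{G} at a positive time, put
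\[
r_p=\omega(x_p)-\tilde\omega_p,\qquad \rho=\max_p|r_p|.
\]
Then $r_0=r_N=0$. By \eqref{TN} and \eqref{T}, the matrices $K_p=P(x_p)$ satisfy
\begin{equation}\label{samples}
\dot K_p=\mT_N(K)_p+F(x_p)+X(x_p)^*r_pX(x_p).
\end{equation}

\begin{lem}\label{consistency}
Let $X^\ini$ be H\"older of exponent $\alpha\in(0,1]$, and let $T$ be admissible. For large $N$ we have $\int_0^T\rho\dd s\le C\delta^\alpha$. If $\alpha=1$, then also $\|r\|\le C\delta\|D\omega\|$ for $0<s<T$.
\end{lem}

\begin{proof}
By Lemma \ref{local} and Theorem \ref{wellposed}(b), $\delta\|h\|_\infty\le C$ for $s\ge\delta^2$. If $\alpha=1$, then $\|h\|_\infty\le C$ for all $s>0$. Fix a time covered by one of these bounds.

The number $|r_p|$ depends only on $P$. So we may replace $X$ by the solution of $X'=\frac12XP^{-1}P'$, $X(0)=I$, which has the same Gram matrix. Then $X'=hX$, $\omega=2h'$ and $|\omega'|\le|D\omega|$. Put $x=x_p$ and
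\[
A_+(t)=X(x+t)X(x)^{-1},\qquad A_-(t)=\big(X(x)X(x-t)^{-1}\big)^*.
\]
These solve $A_\pm'=h(x\pm t)A_\pm$ with $A_\pm(0)=I$. Thus $A_\pm=I+O(\delta\|h\|_\infty)$ on $[0,\delta]$, and
\[
(A_+-A_-)'=h(x+t)(A_+-A_-)+\tfrac12\Big(\int_{x-t}^{x+t}\omega\Big)A_-.
\]
Integrating, we get
\[
(A_+-A_-)(\delta)=\tfrac12\int_{-\delta}^\delta(\delta-|t|)\,\omega(x+t)\dd t+O\big(\delta^3\|h\|_\infty\|\omega\|_\infty\big).
\]
At $t=\delta$ we have $\delta^2\tilde\omega_p=A_+^*A_+-A_-^*A_-=(A_+-A_-)^*A_++A_-^*(A_+-A_-)$. The weight $\delta^{-2}(\delta-|t|)$ is even and has integral one. Therefore
\begin{equation}\label{r}
|r_p|\le C\delta\|h\|_\infty\|\omega\|_\infty+\min\Big(\int_{x_{p-1}}^{x_{p+1}}|\omega'|,\ \delta^2\|\omega''\|_\infty\Big).
\end{equation}
With Theorem \ref{wellposed}(a), this gives the assertion for $\alpha=1$.

In the present gauge $|\omega''|\le C(|\mT''|+|h||\mT'|+(|h|^2+|\omega|)|\mT|)$. So \eqref{r} and Lemma \ref{local} give
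\[
\rho\le C\big(\delta s^{\alpha-3/2}+\delta^2s^{\alpha/2-2}\big)\qquad\text{for }\delta^2\le s\le T_0.
\]
The integral of the first term is $O(\delta)$, $O(\delta\log N)$ or $O(\delta^{2\alpha})$, according as $\alpha$ is greater than, equal to or less than $\frac12$. The integral of the second is $O(\delta^\alpha)$. For $s\le\delta^2$ we use instead the last expression in \eqref{TN}. It gives $\rho\le C(\|P''\|_\infty+\|P'\|_\infty^2)\le Cs^{\alpha/2-1}$, whose integral is $O(\delta^\alpha)$.

For $T_0\le s<T$ the functions $h,\omega,\omega''$ are bounded. Interpolation gives $\|\omega'\|_\infty\le C\|\omega\|_\infty^{1/2}$, so $\rho\le C\delta\|D\omega\|^{1/2}$. By Theorem \ref{wellposed}(a) the integral of this is $O(\delta)$.
\end{proof}

\begin{thm}\label{rough}
Let $X$ solve \eqref{G}, with $X^\ini$ H\"older of exponent $\alpha\in(0,1]$, and let $T$ be admissible. There are $\eta,C>0$ with the following property. Suppose that a network satisfies
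\[
\eps:=\max_p|X_p^N(0)-X^\ini(x_p)|+N^{-\alpha}\le\eta.
\]
Then its flow under \eqref{GN} exists for $s<T$, and for all $p$ and all $s<T$:
\begin{itemize}
\item[(a)] $|P^N_p(s)-P(x_p,s)|+|Y^N(s)-Y(s)|\le C\eps$.
\item[(b)] If also $[X^N(0)]_\alpha\le\Lambda$, then $|X_p^N(s)-X(x_p,s)|\le C_\Lambda\eps$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Put
\[
E=\max_pd(P_p^N,P(x_p)),\qquad b=\max_p|B^N_p-B(x_p)|,\qquad \kappa=\delta\|P'\|_\infty.
\]
We have $E(0)+y(0)\le C\eps$. By Lemmas \ref{local} and \ref{consistency} and Theorem \ref{wellposed}(b), $\int_0^T(\rho+\mu\kappa)\dd s\le C\eps$. We argue on the maximal time interval on which $E+y<\eta_0$, for a fixed small $\eta_0\le1$. There the $(X_p^N)^{\pm1}$ are bounded, $\gamma\le Cy$, $|B|\le C\mu$, and $|Q^N-Q|\le C(\gamma+\mu y)$. Comparing sums with integrals, and using $J^*JZ=\int_0^1P^{-1}ZP$, we find
\[
b\le C\gamma+C\mu(E+y+\kappa),\qquad |\mK_N-\mK|\le C(E+y+\kappa).
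\]
Lemma \ref{max}, applied to \eqref{P} and \eqref{samples}, gives $\dot E\le C(b+\mu E+\rho)$. The equation for $Y$ gives $\dot y\le C(b+\mu y)$. Hence
\begin{equation}\label{Edot}
\max(\dot E,\dot y)\le C\gamma+C\mu(E+y)+C(\rho+\mu\kappa).
\end{equation}
We claim that
\begin{equation}\label{claim}
\sup\,(E+y)+\int(\gamma+b)\dd s\le C\eps.
\end{equation}
If $T<\infty$, this follows from \eqref{Edot} by Gronwall's inequality. If $f=0$, then $\gamma=\mu=b=0$ and we integrate \eqref{Edot}. In the remaining case take $s_1$ and $\eta_0$ from Lemma \ref{minimum}, and use Gronwall's inequality up to time $s_1$. Afterwards $\dot y\le-cy+C\mu(E+y+\kappa)$. So for a large constant $C_1$,
\[
\dds(E+C_1y)+y\le C\mu(E+C_1y)+C(\rho+\mu\kappa).
\]
Since $\mu$ is integrable, \eqref{claim} follows. For small $\eta$ it keeps $E+y$ below $\eta_0/2$. The network then stays in a compact subset of $GL(n,\CC)^N$, and the maximal interval is all of $[0,T)$.

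(b) We first bound the length of the finite flow line. On an initial interval $[0,T_0]$, Lemma \ref{local} gives $\|\omega^N\|_\infty\le Cs^{\alpha/2-1}$, with constants that now depend on $\Lambda$. By \eqref{moment} and \eqref{D},
\begin{equation}\label{energyN}
\dds\|\omega^N\|^2=-2\|D_N\omega^N\|^2,\qquad \|\omega^N\|\le\|\omega^N\|_\infty\le C\|D_N\omega^N\|.
\end{equation}
So $\|\omega^N\|\le Ce^{-cs}$ after time $T_0$. The integral of $\|\omega^N\|_\infty$ over a unit time interval is at most $C$ times the value of $\|\omega^N\|$ at its left end. Together with \eqref{claim} and the corresponding bounds in the continuum, this gives
\begin{equation}\label{length}
\int_0^T\big(\|\omega^N\|_\infty+\|\omega\|_\infty+\|M^N\|_\infty+\|M\|_\infty\big)\dd s\le C.
\end{equation}

By \eqref{P} we can write $M=\frac12P^{-1}\dot P+\frac12(P^{-1}B^*P-B)$, and likewise at depth $N$. Also $|\dot P|\le C|M|$. At a fixed grid point we therefore have
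\begin{align*}
\dds\big(X^NX^{-1}\big)&=X^N(M^N-M)X^{-1}\\
&=\tfrac12(X^N)^{-*}(\dot P^N-\dot P)X^{-1}+O\big(E|M|+b+\mu E\big).
\end{align*}
Integrate in $s$, and integrate the first term by parts. The boundary terms are $O(\eps)$, and the new integrand is $O(E(|M^N|+|M|))$. By \eqref{claim} and \eqref{length}, $X^NX^{-1}$ stays within $C\eps$ of its initial value, which is $I+O(\eps)$.
\end{proof}

In the configuration space of \cite{PU} we can recover the individual weights. This amounts to taking a derivative in $x$, but an energy estimate shows that the rate does not deteriorate.

\begin{thm}\label{weights}
Let $a^\ini\in H^1$, let $X$ be the solution of \eqref{G} starting at the path of $a^\ini$, and let $T$ be admissible. Then $a=X'X^{-1}$ is bounded in $H^1$ for $s<T$ and satisfies \eqref{G}. For large $N$, the solution of \eqref{GN} with $W_p(0)=I+\delta a^\ini(x_p)$ satisfies
\[
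\sup_{s<T}\|a^N(s)-a(s)\|\le C\delta.
\]
\end{thm}

\begin{proof}
We have $\|a^N(0)-a^\ini\|\le C\delta$ and $\|a^N(0)\|_\infty\le C$. By Theorem \ref{statics}(a), both parts of Theorem \ref{rough} apply with $\alpha=1$ and $\eps\le C\delta$. In particular $P'$ is bounded, and since $P^N_p-P(x_p)=O(\delta)$, so is $\partial P^N$.

\emph{Regularity of the limit.} The formula for $m^N$ shows that $\|\omega^N(0)\|\le C$. By \eqref{energyN} this bound persists. By \eqref{TN}, $\Delta P^N$ is then bounded in $L^2$, and passing to the limit gives $\|P''(s)\|\le C$. So $\|\omega\|$ is bounded down to $s=0$. Theorem \ref{wellposed}(a) now gives
\begin{equation}\label{Domega}
\int_0^T\big(\|D\omega\|^2+\|D\omega\|\big)\dd s\le C.
\end{equation}
Hence $M'=X^{-1}(\frac12D\omega-\Gamma)X$ is integrable in $s$ with values in $L^2$. Differentiating \eqref{X} in $x$, we get $X(s)\in H^1$ and $\dot a=\frac12D\omega-\Gamma$. The skew-Hermitian part of this equation is
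\[
\dot u=-\tfrac12[h,\omega]-\tfrac12(\Gamma-\Gamma^*).
\]
Since $h$ is bounded, $u$ and $a$ are bounded. From
\[
h'=\tfrac12\omega+[u,h],\qquad \omega'=D\omega+[a,\omega],\qquad \Gamma'=-[a^*,\Gamma]
\]
we get $\|h'\|\le C$ and $\|\dot u'\|\le C(\|D\omega\|+\mu)$. Thus $a$ is bounded in $H^1$. The connection $\tilde a_p$ of the sampled network differs by $O(\delta)$ from the mean of $a$ over $I_p$, so $\|\tilde a-a\|\le C\delta$.

\emph{The energy estimate.} It remains to bound $w=a^N-\tilde a$, and we know that $\|w(0)\|\le C\delta$. By \eqref{X},
\[
\dds\tilde a_p=\tfrac N2\big(\omega(x_p)\tilde W_p-\tilde W_p\omega(x_{p-1})\big)-\tilde\Gamma_p,\qquad
\tilde\Gamma_p=X(x_p)\Big(N\int_{I_p}P^{-1}QP\Big)X(x_{p-1})^{-1}.
\]
Theorem \ref{rough} gives $\|\Gamma^N-\tilde\Gamma\|\le C(\gamma+\mu\delta)$. By \eqref{claim} the time integral of this is $O(\delta)$. Put $\sigma_p=\omega^N_p-\omega(x_p)$, which is Hermitian and vanishes at both ends. Then
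\[
\dot w_p=\tfrac12(D_N\sigma)_p+\tfrac12\big(\omega(x_p)w_p-w_p\omega(x_{p-1})\big)-(\Gamma^N_p-\tilde\Gamma_p),
\]
where $D_N$ is formed from $a^N$. The moment map is quadratic. Expanding it about $a^N$ gives the exact identity
\[
(D_N^*w)_p+(D_N^*w)_p^*=-\sigma_p-r_p-(w_{p+1}^*w_{p+1}-w_pw_p^*).
\]
It follows that
\[
\langle w,D_N\sigma\rangle\le-\tfrac12\|\sigma\|^2+\tfrac12\|r\|\|\sigma\|+\|\sigma\|_\infty\|w\|^2\le\|r\|^2+\|\sigma\|_\infty\|w\|^2,
\]
and so
\[
\dds\|w\|^2\le C\big(\|\omega^N\|_\infty+\|\omega\|_\infty\big)\|w\|^2+\|r\|^2+2\|\Gamma^N-\tilde\Gamma\|\,\|w\|.
\]
The coefficient of $\|w\|^2$ has bounded integral by \eqref{length}. By Lemma \ref{consistency} and \eqref{Domega}, $\int_0^T\|r\|^2\dd s\le C\delta^2$. On each interval $[0,s]\subset[0,T)$, Gronwall's inequality gives $\sup\|w\|^2\le C\delta^2+C\delta\sup\|w\|$. Hence $\|w\|\le C\delta$.
\end{proof}

Without the loss, no modulus of continuity is needed for the Gram matrices.

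\begin{cor}\label{continuous}
Let $f=0$, and let $P^\ini$ be the Gram matrix of any path. There is a unique continuous $P$ on $[0,1]\times[0,\infty)$ which starts at $P^\ini$, has fixed end values, and solves $\dot P=\mT(P)$ classically for $s>0$. For any sequence of solutions of \eqref{GN}, the distance $\max_pd(P_p^N(s),P(x_p,s))$ tends to zero uniformly in $s\ge0$ if and only if it tends to zero at $s=0$.
\end{cor}

\begin{proof}
By Lemma \ref{max}, the finite flows do not increase the distance $\max_pd$. Comparison with $P_p=I$ shows that they exist for all time. By Theorem \ref{rough}(a), the flow \eqref{G} does not increase $\max_xd$ between solutions with smooth data. Approximate $P^\ini$ uniformly by smooth data. The solutions then converge uniformly on $[0,1]\times[0,\infty)$ to some $P$. The convergence statement follows from Theorem \ref{rough}(a) and the triangle inequality.

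To see that $P$ is classical, we use Donaldson's distance function \cite{D85}. Each approximating solution satisfies
\[
(\partial_s-\partial_x^2)P=-P'P^{-1}P',\qquad (\partial_s-\partial_x^2)P^{-1}=-P^{-1}P'P^{-1}P'P^{-1}.
\]
With $\ell=\ell(Y)$, which is independent of $s$, integration by parts gives
\[
\dds\int_0^1\Tr(\ell^{-1}P+\ell P^{-1})\dd x\le C\|P'\|-c\|P'\|^2.
\]
The boundary terms cancel because $\ell=P$ at the ends. So $\int_0^1\|h\|^2\dd s\le C$, uniformly in the approximation. Since $\|h\|$ decreases, $\|h(s)\|^2\le C/\min(s,1)$. Lemma \ref{local} with $\alpha=\frac12$ now gives uniform $C^4$ bounds at positive times, so the limit is classical. Uniqueness is proved as in Theorem \ref{wellposed}.
\end{proof}

\section{The limit of the linear geometric flow}\label{s5}

The flow \eqref{L} does not smooth its data. What replaces smoothing is the exact law $\dot\omega=-4\omega$, found at finite depth in \cite{LM} and in the continuum in \cite{PU}. We use it to rewrite the regularizing term as $e^{-4s}$ times a Lipschitz vector field. Gronwall's inequality then applies on the whole half-line.

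\begin{thm}\label{linear}
For $a^\ini\in L^2$, the flow \eqref{L} has a unique solution in $L^2$ for all $s\ge0$, and it preserves $H^1$. Let $T$ be admissible. If $T=\infty$ and $f\ne0$, assume also that $a^\ini\in H^1$. There are $\eta,C>0$ such that, whenever
\[
\eps:=\|a^N(0)-a^\ini\|+\delta\big(1+\|a^N(0)\|_\infty\big)\le\eta,
\]
the solution of \eqref{LN} exists for $s<T$ and satisfies
\[
\sup_{s<T}\|a^N(s)-a(s)\|\le C\eps.
\]
Here $\eps\to0$ whenever $a^N(0)\to a^\ini$ in $L^2$. If $a^\ini\in H^1$ and $a_p(0)=a^\ini(x_p)$, then $\eps\le C\delta$.
\end{thm}

\begin{proof}
\emph{Existence.} By Lemma \ref{step} the vector field is Lipschitz on bounded subsets of $L^2$. Along the flow,
\[
\dds\|h\|^2=-2\langle h,\Gamma\rangle-8\|\Pi h\|^2,\qquad \|\dot a\|\le\|\Gamma\|+4\|h\|.
\]
Since $\int\|\Gamma\|^2\dd s$ is bounded by \eqref{Y}, the norm $\|a\|$ is bounded on bounded intervals, and the solution is global. The equation has the form $\dot a=-2(a+a^*)+JZ(s)$, and $JZ(s)$ is locally bounded in $H^1$. So $H^1$ is preserved.

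\emph{A new form of the equations.} For $a,m\in L^2$, let $V(a,m)$ be the unique tangent vector $v$ to the orbit of $a$ with $-D^*v=m'$. Direct differentiation shows that
\[
V(a,m)=\Pi\big(m-X^{-*}\zeta X^*\big),\qquad \zeta(x)=\int_0^xX^*[a^*,m]X^{-*}.
\]
By Lemma \ref{step}, $V$ is Lipschitz on bounded subsets of $L^2\times L^2$. At depth $N$, the unique tangent vector $v$ with $-(D_N^*v)_p=N(m_{p+1}-m_p)$ is
\begin{gather*}
V_N(a,m)=\Pi_N\big(m_p-X_p^{-*}\zeta_pX_{p-1}^*\big),\\
\zeta_p=\delta\sum_{q\le p}X_{q-1}^*a_q^*m_qX_{q-1}^{-*}-\delta\sum_{q<p}X_q^*m_qa_q^*X_q^{-*}.
\end{gather*}
Indeed, $-D_N^*$ sends $m$ to $N(m_{p+1}-m_p)+a_{p+1}^*m_{p+1}-m_pa_p^*$, and it sends $X_p^{-*}\zeta_pX_{p-1}^*$ to $a_{p+1}^*m_{p+1}-m_pa_p^*$.

Since $D^*\Pi=D^*$ and $D^*\Gamma=0$, the identities \eqref{moment} give $\dot\omega=-4\omega$, and in the same way $\dot\omega^N=-4\omega^N$. They also show that $\Pi(a+a^*)$ is the tangent vector with $-D^*v=\omega$, and likewise for $\Pi_N(NW)$. Let $m^\ini$ and $m^{N,\ini}$ be the primitives of Section \ref{s2} at time zero. The two flows then satisfy
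\begin{equation}\label{newform}
\dot a=-\Gamma-2e^{-4s}V(a,m^\ini),\qquad \dot a^N=-\Gamma^N-2e^{-4s}V_N(a^N,m^{N,\ini}).
\end{equation}

\emph{A bound for $T=\infty$.} In this case $X^{\pm1}$ is bounded. For $f=0$ this holds because $\|h\|$ decreases. Otherwise it follows from Lemma \ref{apriori}, since $\omega=e^{-4s}\omega^\ini$ is bounded in $L^2$. Hence $\|V(a,m^\ini)\|\le C(1+\|a\|)$, and $\|\Gamma\|\le C\mu$ is integrable by Lemma \ref{minimum}. By \eqref{newform}, $\|a\|$ is bounded for all time.

\emph{Comparison.} Let $a$ and $m$ be step functions, with $\|a\|$ bounded and $N$ large. For $x\in I_p$, Lemma \ref{step} gives
\[
|\zeta(x)-\zeta_p|\le C\delta|a_p||m_p|+C\delta^2\sum_q(1+|a_q|)|a_q||m_q|\le C\delta(1+|a_p|)\|m\|_\infty.
\]
Since $|\zeta_p|\le C\|m\|$, a second use of that lemma gives
\[
\|V_N(a,m)-V(a,m)\|\le C\delta\|m\|_\infty.
\]
The same lemma and the formula for $m^N$ give $\|m^{N,\ini}-m^\ini\|+\delta\|m^{N,\ini}\|_\infty\le C\eps$.

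Now put $E=\|a^N(s)-a(s)\|$. As long as $E\le1$, Lemma \ref{step} gives
\[
y+|\mK_N-\mK|\le C(E+\eps),\qquad \gamma\le Cy,\qquad \|\Gamma^N-\Gamma\|\le C\gamma+C\mu(E+\eps).
\]
Subtracting the two equations in \eqref{newform}, we obtain
\[
\dot E\le C\gamma+C(e^{-4s}+\mu)(E+\eps).
\]
If $T<\infty$ or $f=0$, Gronwall's inequality gives $E\le C\eps$. Otherwise it does so up to the time $s_1$ of Lemma \ref{minimum}. After that time, and while $y\le\eta_0$, we have for large $C_1$
\[
\dds(E+C_1y)\le C(e^{-4s}+\mu)(E+\eps),
\]
so again $E+y\le C\eps$. For small $\eta$, the conditions $E\le1$ and $y\le\eta_0$ therefore persist, and the solution exists on $[0,T)$.

The final assertions follow from $\delta\|a^N\|_\infty\le\sqrt\delta\,\|a^N\|$, and from $\|a^N(0)-a^\ini\|\le\delta\|(a^\ini)'\|$ for sampled $H^1$ data.
\end{proof}

\section{The sharpness of the estimates}\label{s6}

All the examples have $n=1$.

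\begin{prop}\label{sharp}
Let $f=0$. For each $\alpha\in(0,1]$ there is a path, H\"older of exponent $\alpha$, whose sampled networks satisfy
\[
\limsup_{N\to\infty}N^\alpha\sup_{s\le1}\max_p|P^N_p(s)-P(x_p,s)|>0
\]
under \eqref{GN}. For $\alpha=1$ the path can be taken real analytic. The rate $1/N$ in Theorem D is also optimal.
\end{prop}

\begin{proof}
The last statement holds already at $s=0$, since $a^\ini(x)=x$ is at distance $\delta/\sqrt{12}$ from the step functions. For the others, put $\phi=\log P$. The two flows become
\[
\dot\phi=\phi'',\qquad \dot\phi_p=N^2\big(e^{d_{p+1}}-e^{d_p}\big),\quad\text{where }d_p=\phi_p-\phi_{p-1}.
\]

Let $\alpha<1$ and $\phi^\ini=x^\alpha$. We have $\dot d_p=N^2(e^{d_{p+1}}-2e^{d_p}+e^{d_{p-1}})$, with the conventions $d_0=d_1$ and $d_{N+1}=d_N$. The scalar maximum principle gives $0\le d_p\le N^{-\alpha}$ for all time. So $|\ddot\phi_1|\le CN^{4-\alpha}$, and
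\[
\limsup_{N\to\infty}\big|N^\alpha\phi_1(t/N^2)-1-(2^\alpha-2)t\big|\le Ct^2.
\]
On the other hand, $N^\alpha\phi(1/N,t/N^2)$ converges to the value at $(1,t)$ of the solution of the heat equation on $\RR$ with data $\operatorname{sgn}(x)|x|^\alpha$. As $t\to0$, this value is $1+\alpha(\alpha-1)t+o(t)$. By Jensen's inequality,
\[
2^\alpha-2=\alpha(\alpha-1)\int_0^2(1-|x-1|)\,x^{\alpha-2}\dd x<\alpha(\alpha-1).
\]
So for a small fixed $t$ the error at $p=1$, $s=t/N^2$ is at least $cN^{-\alpha}$ for large $N$.

For $\alpha=1$, let $\phi_p(s)$ be the finite solution with data $\sin\pi x$. The finite solution with data $\sin\pi x+x$ is $\phi_p(e^\delta s)+x_p$. The continuum solutions are $e^{-\pi^2s}\sin\pi x$ and $e^{-\pi^2s}\sin\pi x+x$, with no change of time. Comparing the first pair at time $e^\delta/2$ and the second at time $1/2$, we see that the sum of the two errors is at least
\[
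\big(e^{-\pi^2/2}-e^{-\pi^2e^\delta/2}\big)\max_p\sin\pi x_p\ge c\delta.
\]
So one of the two paths has the stated property.
\end{proof}

\begin{prop}
Let $f=0$ and let $N$ be divisible by $4$. Take positive weights with $W_p(0)^2=\exp((-1)^pN^{-1/2})$ for $p\le N/2$, and $W_p(0)=1$ for $p>N/2$. Under \eqref{GN} we have $\sup_{s,p}|X_p^N(s)-1|\le CN^{-1/2}$. Under \eqref{LN},
\[
\lim_{N\to\infty}X^N_{N/2}(s)=\exp\Big(\frac{\theta(1-\theta)}{16}\Big),\qquad \theta=e^{-4s}.
\]
\end{prop}

\begin{proof}
Initially $X^N_p=1+O(N^{-1/2})$ and $[X^N]_{1/2}\le1$. So the first statement is Theorem \ref{rough}(b), with $X^\ini=1$ and $\alpha=\frac12$.

Under \eqref{LN} the weights stay real, their product is $1$, and $\sum W_p^2$ decreases. So they stay positive and exist for all time. Since $\Omega(s)=\theta\Omega(0)$, we have $W_p(s)^2=\theta W_p(0)^2+k$ with $k$ independent of $p$. Put $z=\theta+k=W_N(s)^2$. Every $W_p(s)^2$ is $z+O(N^{-1/2})$, so $z\to1$ and $k\to1-\theta$. Grouping the first $N/2$ weights in pairs, the condition on the product becomes
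\[
z^2\big(z^2+2\theta k(\cosh N^{-1/2}-1)\big)=1.
\]
Hence $z=1-\theta(1-\theta)/(4N)+o(1/N)$. Finally $X^N_{N/2}=z^{-N/4}$.
\end{proof}

\begin{prop}\label{unstable}
Let $f(Y)=\frac12|Y+1|^2$, $a^\ini=2\pi i$ and $W_p(0)=1+2\pi i/N$. For either training flow and every $N\ge3$, we have $\sup_s|Y^N(s)-Y(s)|\ge1$.
\end{prop}

\begin{proof}
The connections remain constant in $x$, so the moment maps and the regularizing terms vanish. By \eqref{Y},
\[
\dot Y=-|Y|^2(Y+1),\qquad \dot Y^N=-|Y^N|^{2-2/N}(Y^N+1).
\]
Since $Y(0)=1$, the function $Y(s)$ stays real and positive. The argument of $Y^N(0)$ is $N\arctan(2\pi/N)\in(\pi,2\pi)$. So the segment from $Y^N(0)$ to $-1$ avoids the origin, and $Y^N(s)$ moves along it and converges to $-1$.
\end{proof}

\end{document}
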